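\documentclass[12pt,a4paper]{article}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{hyp}[thm]{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\F}{\mathcal{F}_s}
\newcommand{\Rk}{\mathcal{R}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tr}{\operatorname{tr}}

\title{Minimax error for blind Gaussian time series prediction at every horizon}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
From one path of length $N$ of a stationary Gaussian series, we predict the linear combinations of its next $H$ values. The spectral density is unknown, with Sobolev regularity $s>1/2$. We prove that the minimax excess risk is of order $(H\wedge N^{1/2s})^{1/(2s+1)}N^{-2s/(2s+1)}$, uniformly in $1\le H\le\infty$. For $H=o(N^{1/2s})$ we find its exact asymptotic value: it is Pinsker's bound, with the sample size divided by a sharp Nikolskii constant. We also determine, at every horizon, the price of not knowing $s$.
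\end{abstract}

\tableofcontents
\medskip
\noindent\textbf{Subject Class. MSC-2020}: 62M20, 62G05, 62G20, 62C20.

\section*{Introduction}

A forecaster who has recorded $X_{-N},\dots,X_{-1}$ often wants more than the next value: a total over the coming period, for instance, or a seasonal contrast. If the series is stationary and Gaussian, the best forecast of such a quantity is a projection determined by the covariance. The problem is called blind when the covariance has to be learnt from the path that is being extrapolated.

Espinasse, Gamboa and Loubes \cite{EGL} measure the error by the largest excess quadratic risk over the linear combinations of $X_0,\dots,X_{H-1}$ with variance at most one. For a spectral density of Sobolev regularity $s\ge1$, their main theorem bounds this risk by a multiple of $H^4\log H/N+H^{1-2s}$. The horizon $H$ is also the window of their estimator. The best choice, $H\asymp(N/\log N)^{1/(2s+3)}$, gives
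\begin{equation}\label{e:old}
(\log N/N)^{\frac{2s-1}{2s+3}},
\end{equation}
and they leave open the question of a lower bound.

More is known for a fixed lead time. Shibata \cite{Shi} and Bhansali \cite{Bha} find the efficient order of an autoregressive predictor, for one and for several steps. Ing and Wei \cite{IW3,IW5} treat one-step prediction of the observed path itself; their variance term, of order $k/N$ for an autoregression of order $k$, leads to the usual rate $N^{-2s/(2s+1)}$. Goldenshluger and Zeevi \cite{GZ} give minimax bounds for autoregressive modelling with exponentially decaying coefficients, and McMurry and Politis \cite{MP} study one-step predictors built on tapered covariances. These results do not cover the risk of \cite{EGL} with a growing horizon. To our knowledge, its minimax order was unknown.

We determine this order for all horizons. It grows like $H^{1/(2s+1)}$ until $H$ reaches $N^{1/2s}$, and then stays at $N^{-(2s-1)/2s}$. So the entire future can be predicted polynomially faster than \eqref{e:old}. Below the critical horizon we obtain the exact constant, and at all horizons we obtain the optimal adaptive rate. The lower bounds hold for all measurable predictors.

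The starting point is that prediction at horizon $H$ amounts to estimating the spectral density under a weight that can concentrate on a band of width $1/H$. Risks over shrinking neighbourhoods were studied in the white noise model by Cai and Low \cite{CL}, where the cost of adaptation already depends on the width. Our case $H=\infty$ has the rates of pointwise estimation on Sobolev classes \cite{Tsy}. We use Pinsker's filter and prior \cite{Pin}, whose counterparts for spectral densities under the unweighted loss are in \cite{EP,Gol}. We also use the van Trees method \cite{GL}, Lepski's selection rule \cite{Lep}, and a two-point argument in the spirit of \cite{Lep,BL}.

Section \ref{s:not} defines the risk and Section \ref{s:con} the predictors. The results are stated in Section \ref{s:res}. Section \ref{s:proj} gives the perturbation bounds for projections on which they rest. Proofs are in Section \ref{s:app}.

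\section{Notations and definition of the risk}\label{s:not}

Integrals without limits are taken for the uniform probability on $[0,2\pi)$, and $\|\cdot\|_p$, $\langle\cdot,\cdot\rangle$ refer to this measure. Norms of random variables are written $\|\cdot\|_{\LL^p}$. The Fourier coefficients of $g$ are $c_k(g)$, and
$$|g|_s^2:=\sum_{k\ge1}k^{2s}|c_k(g)|^2 .$$
Polynomial means trigonometric polynomial, and $1/2s$ stands for $1/(2s)$.

Let $(X_t)_{t\in\Z}$ be a centred stationary Gaussian process, with covariances $r_k$ and spectral density $f(\lambda)=\sum_kr_ke^{ik\lambda}$. We observe it on $A_N:=\{-N,\dots,-1\}$. Fix $0<m<m'$, $L>0$ and $s>1/2$.

\begin{hyp}\label{a:f}
The density $f$ belongs to $\F:=\{f\text{ even}:\ m\le f\le m',\ |f|_s\le L\}$.
\end{hyp}

These are the conditions of \cite{EGL}, with a wider range of $s$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{e:tail}
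\sum_{|k|>T}|r_k|\le CT^{1/2-s}\qquad(T\ge1),
\end{equation}
so $\F$ is equicontinuous. Unless stated otherwise, $c,C>0$ depend only on $s,L,m,m'$, the size $N$ exceeds a threshold depending on the same quantities, and $o(\cdot)$ is uniform in $f\in\F$, in the horizon and in the predicted variable.

A real sequence $u\in\ell^2(\Z)$ is identified with the function $\sum_tu_te^{it\lambda}$. The variable $X(u):=\sum_tu_tX_t$ has variance $\|u\|_f^2:=\int|u|^2f$. For $A\subset\Z$, let $\Pi_A$ and $p^f_A$ be the orthogonal projections onto the functions with frequencies in $A$, for $\|\cdot\|_2$ and $\|\cdot\|_f$ respectively. Thus
\begin{equation}\label{e:normal}
\Pi_A\big(f(u-p_A^fu)\big)=0,\qquad \E[X(u)\mid X_t,\,t\in A]=X(p^f_Au).
\end{equation}
For $A=\Z^-:=\{t<0\}$ we write $\Pi_-$ and $p_-^f$.

For $1\le H\le\infty$, let $\mathcal B_H$ be the space of finitely supported real sequences on $\{t:0\le t<H\}$. A \emph{rule} $\hat P$ assigns to each $u\in\mathcal B_H$ a measurable function $\hat P(u)$ of the sample. It is an \emph{operator} if it is linear in $u$. The global risk of \cite{EGL} and its minimax value are
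$$\Rk_H(\hat P,f):=\sup_{u\in\mathcal B_H,\ \|u\|_f\le1}\E\big[(\hat P(u)-X(p_-^fu))^2\big],\qquad
\Rk^*_{N,H}:=\inf_{\hat P}\sup_{f\in\F}\Rk_H(\hat P,f),$$
the infimum being over all rules. By Pythagoras' theorem, replacing $p_-^f$ by $p^f_{A_N}$ can only decrease the risk. Our lower bounds are proved for this smaller risk. Multiplying the process by a constant multiplies $m,m',L$ by a common factor and leaves $\Rk^*_{N,H}$ unchanged.

The horizon enters through a norm and a constant. With $\mathcal W_H:=\{w\in\mathcal B_H:\|w\|_2\le1\}$, set
$$\|g\|_{(H)}:=\sup_{w\in\mathcal W_H}\|gw\|_2,\qquad \kappa_H:=\max_{w\in\mathcal W_H}\int|w|^{2+1/s}\quad(H<\infty).$$
For even $g$, $\|g\|_{(1)}=\|g\|_2$ and $\|g\|_{(\infty)}=\|g\|_\infty$. The number $\kappa_H$ is a power of the best constant in Nikolskii's inequality between $\|\cdot\|_{2+1/s}$ and $\|\cdot\|_2$ on $\mathcal B_H$. We have $\kappa_1=1$ and
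\begin{equation}\label{e:kappa}
cH^{1/2s}\le\kappa_H\le H^{1/2s}.
\end{equation}
Indeed $|w|^2\le H$ for $w\in\mathcal W_H$, while $w=H^{-1/2}\sum_{0\le t<H}e^{it\lambda}$ satisfies $|w|^2\ge cH$ for $|\lambda|\le1/H$.

\section{Construction of the empirical predictors}\label{s:con}

Let $q:=\lfloor N/\log N\rfloor$. We use two separated parts of the sample:
\begin{itemize}
\item $\mathcal E:=\{-N,\dots,-2q-1\}$, of size $n:=N-2q\sim N$, serves to estimate $f$;
\item $O:=\{-q,\dots,-1\}$ indexes the values that the forecast combines.
\end{itemize}
For $0\le k\le q$ and integers $1\le T\le q$, put
$$\hat r_{k}=\hat r_{-k}:=\frac1{n-k}\sum_{t,\,t+k\in\mathcal E}X_tX_{t+k},\qquad
\hat f_T:=\sum_{|k|\le T}\hat r_ke^{ik\lambda},\qquad S_Tf:=\E\hat f_T .$$
Let $g$ be a real even estimate of $f$ computed from $(X_t)_{t\in\mathcal E}$. We clip it, $[g]:=(g\vee\frac m2)\wedge2m'$, and predict as if $[g]$ were the true density:
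$$\hat P_g(u):=X\big(p_O^{[g]}u\big).$$
This requires the solution of one positive definite Toeplitz system of size $q$.

When $s$ is known we take $g=\hat f_T$ with $T=\lceil K_{N,H}\rceil$, where
$$K_{N,H}:=(NH)^{\frac1{2s+1}}\wedge N^{\frac1{2s}},$$
and call the resulting operator $\hat P^{H}$. When $s$ is unknown we apply Lepski's rule in the norm $\|\cdot\|_{(H)}$. With $C_0$ as in Lemma \ref{l:var} below, let
$$\tau(T)^2:=C_0\,\frac{T+(H\wedge T)\log N}{N}.$$
Let $\hat T$ be the smallest $T\in\{1,\dots,q\}$ such that $\|\hat f_T-\hat f_{T'}\|_{(H)}\le4\tau(T')$ for all $T\le T'\le q$. The operator obtained with $g=\hat f_{\hat T}$ is denoted $\tilde P^H$. It uses $m$ and $m'$, but neither $s$ nor $L$.

\section{Asymptotic behavior of the minimax risk}\label{s:res}

The bias and the fluctuations of $\hat f_T$ are controlled by two lemmas.

\begin{lem}\label{l:bias}
For $f\in\F$, $\ \|f-S_Tf\|_{(H)}^2\le C(H\wedge T)\,T^{-2s}$.
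\end{lem}

\begin{lem}\label{l:var}
There are $C,C_0$, depending only on $m'$, such that the following holds for $f\in\F$.
\begin{itemize}
\item[(a)] For $2\le p\le\log N$ and complex numbers $(\phi_k)_{|k|\le q}$,
$$\Big\|\sum_k\phi_k(\hat r_k-r_k)\Big\|_{\LL^p}^2\le\frac{Cp}N\sum_k|\phi_k|^2 .$$
\item[(b)] For each $H$, with probability at least $1-N^{-2}$, $\|\hat f_T-S_Tf\|_{(H)}\le\tau(T)$ for all $1\le T\le q$.
\end{itemize}
\end{lem}

The bound $(H\wedge T)T^{-2s}$ and the variance $T/N$ are equal at $T=K_{N,H}$. Their common value is
$$\psi_{N,H}:=\frac{K_{N,H}}N=\big(H\wedge N^{\frac1{2s}}\big)^{\frac1{2s+1}}N^{-\frac{2s}{2s+1}} .$$
Here is the main result.

\begin{thm}\label{t:main}
Under Assumption \ref{a:f}, the following statements hold.
\begin{itemize}
\item[(i)] For $N$ large enough and all $1\le H\le\infty$,
$$c\,\psi_{N,H}\le\Rk^*_{N,H}\le\sup_{f\in\F}\Rk_H(\hat P^H,f)\le C\,\psi_{N,H}.$$
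Moreover, one operator that does not depend on $H$ has risk at most $C\psi_{N,H}$ for all $H$.
\item[(ii)] If $H=H(N)=o(N^{1/2s})$, then as $N\to\infty$,
$$\Rk^*_{N,H}\sim\Big((2s+1)\frac{L^2}{m^2}\Big)^{\frac1{2s+1}}\Big(\frac s{s+1}\cdot\frac{\kappa_H}N\Big)^{\frac{2s}{2s+1}}.$$
\end{itemize}
\end{thm}

\begin{cor}[Rate for the entire future]
$\Rk^*_{N,\infty}\asymp N^{-\frac{2s-1}{2s}}$.
\end{cor}

For $s=1$, the bound \eqref{e:old} is $(\log N/N)^{1/5}$. At the same horizon Theorem \ref{t:main} gives $O(N^{-3/5})$, and for the entire future it gives $N^{-1/2}$. The bound of \cite{EGL} does not distinguish the prediction of $X_0$ from that of a growing block of future values. The minimax rate does.

The formula in (ii) is Pinsker's bound for $N/\kappa_H$ observations. We approach it by rules whose bandwidth varies with the frequency and with $u$. These rules use $s$ and $L$ and are not linear in $u$. We do not determine the constant when $H$ is of order $N^{1/2s}$ or larger.

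When $s$ is unknown, the rate becomes
$$\tilde\psi_{N,H}:=\psi_{N,H}+\Big(H\wedge\Big(\frac N{\log N}\Big)^{\frac1{2s}}\Big)\frac{\log N}N .$$

\begin{thm}\label{t:adapt}
Let $s>1/2$, $L>0$ and $\gamma>0$. There is $c_\gamma>0$ such that, for $N$ large enough (depending also on $\gamma$) and all $1\le H\le\infty$:
\begin{itemize}
\item[(i)] $\sup_{f\in\F}\Rk_H(\tilde P^H,f)\le C\tilde\psi_{N,H}$;
\item[(ii)] every rule whose risk at the constant density $(m+m')/2$ is at most $N^{-\gamma}\tilde\psi_{N,H}$ satisfies $\sup_{f\in\F}\Rk_H(\hat P,f)\ge c_\gamma\tilde\psi_{N,H}$.
\end{itemize}
\end{thm}

A rule that is minimax up to logarithms for some regularity $s'>s$ satisfies the condition in (ii), so $\tilde\psi_{N,H}$ is the optimal adaptive rate. Adaptation is therefore free exactly when $H=O\big(N^{1/2s}(\log N)^{-1-1/2s}\big)$. For the entire future, the adaptive rate is $(\log N/N)^{(2s-1)/2s}$.

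\section{Projection onto finite observations with a perturbed covariance}\label{s:proj}

The first proposition is deterministic. It shows that an error on $f$ acts on the forecast through a polynomial weight of degree less than $H$.

\begin{prop}\label{p:proj}
Let $f$ be even with values in $[m/2,2m']$, and let $u\in\mathcal B_H$. There is $w\in\mathcal B_H$ with the following properties.
\begin{itemize}
\item[(i)] $|w|^2=f\,|u-p_-^fu|^2$, so that $\|w\|_2\le\|u\|_f$.
\item[(ii)] For every even $g$ with values in $[m/2,2m']$ and every $A\subset\Z^-$,
$$\|p_A^gu-p^f_-u\|_f\le\Delta(g)+C\|p_A^fu-p_-^fu\|_f,\qquad
\Delta(g):=\Big\|\frac fg\Big\|_\infty\Big\|\Pi_-\Big(\frac{g-f}f\,w\Big)\Big\|_2 .$$
\item[(iii)] If $f\in\F$ and $\|u\|_f\le1$, then $\|p_O^fu-p_-^fu\|_f^2=o(\psi_{N,H})$.
\end{itemize}
\end{prop}

The second one shows that the dependence between the estimated projection and the data to which it is applied is negligible.

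\begin{prop}\label{p:blind}
Let $f\in\F$, $u\in\mathcal B_H$, $\|u\|_f\le1$, and let $g$ be a real even estimate computed from $(X_t)_{t\in\mathcal E}$. Then $\Delta:=\Delta([g])$ satisfies $\Delta\le C\big(1\wedge\|(g-f)w\|_2\big)$, and
$$\|\hat P_g(u)-X(p_-^fu)\|_{\LL^2}\le\|\Delta\|_{\LL^2}+o(1)\big(\|\Delta\|_{\LL^4}+\psi_{N,H}^{1/2}\big).$$
\end{prop}

\section{Appendix}\label{s:app}

\subsection{Proofs of Propositions \ref{p:proj} and \ref{p:blind}}

\begin{proof}[Proof of Proposition \ref{p:proj}]
(i) Take the Szeg\H o factorization $f=|\Phi|^2$, in which $\Phi$ and $1/\Phi$ are bounded, with real coefficients and nonpositive frequencies. Multiplication by $\Phi$ is an isometry from $\|\cdot\|_f$ to $\|\cdot\|_2$ and maps the range of $\Pi_-$ onto itself. Hence $\Phi\,p_-^fu=\Pi_-(\Phi u)$. Put $e:=u-p_-^fu$ and $w:=\Phi e=\Phi u-\Pi_-(\Phi u)$. Then $w\in\mathcal B_H$ and (i) holds.

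(ii) Let $e_A:=u-p_A^fu$ and $d:=p_A^gu-p_A^fu$. By \eqref{e:normal} for $f$ and for $g$, $\Pi_A(gd)=\Pi_A((g-f)e_A)$. Therefore
$$\|d\|_g^2=\int(g-f)e_A\bar d=\int\frac{g-f}f\,w\,\overline{\Phi d}+\int(g-f)(e_A-e)\bar d .$$
The function $\Phi d$ has negative frequencies and $\|\Phi d\|_2=\|d\|_f$. Since $\|d\|_f^2\le\|f/g\|_\infty\|d\|_g^2$, we get $\|d\|_f\le\Delta(g)+C\|e_A-e\|_f$. The triangle inequality gives (ii).

(iii) Let $T:=\lfloor N/\log^3N\rfloor$ and $g:=S_Tf$, which takes values in $[m/2,2m']$ by \eqref{e:tail}. By (ii) with $A=\Z^-$ and Lemma \ref{l:bias},
$$\|p_-^gu-p_-^fu\|_f^2\le C(H\wedge T)T^{-2s}\le C(T/K_{N,H})^{1-2s}\psi_{N,H}=o(\psi_{N,H}).$$
On the range of $\Pi_-$, the self-adjoint operator $G:a\mapsto\Pi_-(ga)/(2m')$ has spectrum in $[m/(4m'),1]$. Hence
$$p_-^gu=\frac1{2m'}\sum_{j\ge0}(\operatorname{Id}-G)^j\,\Pi_-(gu).$$
The $j$-th term has norm at most $Ce^{-cj}$ and frequencies in $[-(j+1)T,-1]$. So $\|p_-^gu-\Pi_Op_-^gu\|_f\le Ce^{-cq/T}=o(1/N)$. Finally, $p_O^fu$ is at least as close to $p_-^fu$ as $\Pi_Op_-^gu$ is, and $\psi_{N,H}\ge1/N$.
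\end{proof}

\begin{proof}[Proof of Proposition \ref{p:blind}]
The bound on $\Delta$ follows from $|[g]-f|\le|g-f|\wedge2m'$. Let $d:=p_O^{[g]}u-p_O^fu$. By Proposition \ref{p:proj}, $\|d\|_f\le\Delta+o(\psi_{N,H}^{1/2})$, and it suffices to bound $\|X(d)\|_{\LL^2}$.

Let $\Gamma=(r_{t-t'})$, and let $M$ be the conditional mean of $(X_t)_{t\in O}$ given $(X_t)_{t\in\mathcal E}$. The conditional covariance is at most $\Gamma_{OO}$, and $d$ is a function of $(X_t)_{t\in\mathcal E}$. Thus
$$\E X(d)^2\le\E\|d\|_f^2+\E\big[\|d\|_2^2\,|M|^2\big].$$
Since $M$ is a centred Gaussian vector, $\E|M|^4\le3(\E|M|^2)^2$. Moreover
$$\E|M|^2=\tr(\Gamma_{O\mathcal E}\Gamma_{\mathcal{EE}}^{-1}\Gamma_{\mathcal EO})\le\frac1m\sum_{k>q}kr_k^2\le Cq^{1-2s}=o(1).$$
The Cauchy--Schwarz inequality concludes.
\end{proof}

\subsection{Proof of Theorem \ref{t:main}}

\subsubsection*{Part (i)}

Let $T=\lceil K_{N,H}\rceil$ and $w\in\mathcal W_H$. Minkowski's inequality and Lemma \ref{l:var}(a) give
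\begin{equation}\label{e:mink}
\Big\|\int|w|^2|\hat f_T-S_Tf|^2\Big\|_{\LL^2}\le\int|w|^2\,\|\hat f_T(\lambda)-S_Tf(\lambda)\|_{\LL^4}^2\le\frac{CT}N .
\end{equation}
With Lemma \ref{l:bias} this yields $\|\Delta\|_{\LL^4}^2\le C\psi_{N,H}$. Proposition \ref{p:blind} gives the upper bound.

To remove the dependence on $H$, let $j_*$ be the least integer with $2^{j_*}\ge N^{1/2s}$. Split $u=\sum_{j=0}^{j_*}u^{(j)}$ along the blocks $\{0\}$, $[2^{j-1},2^j)$ for $1\le j<j_*$, and $[2^{j_*-1},\infty)$. Predict by $\sum_j\hat P^{2^j}(u^{(j)})$, where the last operator is the same as $\hat P^\infty$. If $u\in\mathcal B_H$ and $\|u\|_f\le1$, then $\|u^{(j)}\|_f^2\le m'/m$, and only indices with $2^{j-1}<H$ occur. The $\LL^2$ error is at most $C\sum_j\psi_{N,2^j}^{1/2}\le C\psi_{N,H}^{1/2}$, because the sum is geometric.

The lower bound follows from part (ii), which is proved independently below. Suppose that $\Rk^*_{N,H}\le\eps_N\psi_{N,H}$ along a sequence of pairs $(N,H)$, with $N\to\infty$ and $0<\eps_N\to0$. Put $H':=H\wedge\lceil\eps_NN^{1/2s}\rceil$. By (ii) and \eqref{e:kappa},
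$$\Rk^*_{N,H}\ge\Rk^*_{N,H'}\ge c\,\psi_{N,H'}\ge c\,\eps_N^{1/(2s+1)}\psi_{N,H},$$
a contradiction.

\subsubsection*{Part (ii): notation}

Fix the sequence $H=o(N^{1/2s})$; the terms $o(\cdot)$ may now depend on it. Set
$$a_s:=\frac s{(s+1)(2s+1)},\qquad\bar\kappa:=\kappa_HH^{-1/2s}\in[c,1].$$
For $Q>0$, define $K$ and $\rho(Q)$ by
\begin{equation}\label{e:K}
a_s\bar\kappa K^{2s+1}=QNH,\qquad\rho(Q):=(2s+1)a_s\bar\kappa\,\frac KN .
\end{equation}
The claim is that $\Rk^*_{N,H}\sim\rho(L^2/m^2)$. Note that $K\asymp K_{N,H}$, $H=o(K)$ and $K=o(N^{1/2s})$.

For $w\in\mathcal W_H$ we write $W:=|w|^2$ and $x:=W/H$. Then $x$ is an even polynomial of degree less than $H$ with values in $[0,1]$, and
\begin{equation}\label{e:x}
\int Wx^{1/2s}\le\bar\kappa,
\end{equation}
with equality if $w$ attains $\kappa_H$.

\subsubsection*{Part (ii): upper bound}

Take $Q=L^2/m^2$ and fix an integer $J\ge1$, on which constants may depend. We imitate a Pinsker filter with bandwidth $Kx(\lambda)^{1/2s}$ by a mixture of $J+1$ filters. For $0\le j\le J$ put
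$$\alpha_j(y):=\binom Jjy^j(1-y)^{J-j},\qquad y_j:=\frac{j+1}{J+1},\qquad T_j:=Ky_j^{1/2s}.$$
Let $R:=\sqrt{HK}$, so that $H=o(R)$ and $R=o(K)$. Let $\ell_{jk}:=1$ for $|k|\le R$ and $\ell_{jk}:=(1-|k/T_j|^s)_+$ otherwise, and set $g_j:=\sum_k\ell_{jk}\hat r_ke^{ik\lambda}$. Given $u$, the forecast is $\hat P_g(u)$, where
$$\check f:=[g_J],\qquad\check W:=\check f\,|u-p_-^{\check f}u|^2,\qquad\check x:=1\wedge\frac{\check W}H,\qquad g:=\sum_j\alpha_j(\check x)\,g_j .$$
Let $\|u\|_f\le1$ and let $w$ be given by Proposition \ref{p:proj}. Write $D_j:=g_j-f$, $D_j^-:=\Pi_-D_j$ and $D_j^+:=D_j-D_j^-$.

\emph{Step 1: replacing $\check x$ by $x$.} We have $\|\E D_j\|_2^2\le CK^{-2s}$, $W\le H$ and $HK^{-2s}\le CK/N$. Arguing as in \eqref{e:mink} for the random part, we get
\begin{equation}\label{e:four}
\E\|wD_j^\pm\|_2^4\le C(K/N)^2,\qquad\text{hence}\qquad\E\Delta^4\le C(K/N)^2 .
\end{equation}
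Each $g_j$ is a convex combination of the $\hat f_T$ with $\lfloor R\rfloor\le T\le K$. By \eqref{e:tail} and Lemma \ref{l:var}(b) for the horizon $\infty$, there is an event of probability at least $1-N^{-2}$ on which $\max_j\|D_j\|_\infty=o(1)$. By \eqref{e:four}, its complement contributes $o(K/N)$ to $\E\Delta^2$.

On this event $[g]=g$ and $\|f/g\|_\infty=1+o(1)$. Proposition \ref{p:proj}(ii) with $A=\Z^-$ gives $\|\check W-W\|_1=o(1)$. By Proposition \ref{p:proj}(i), applied to $f$ and to $\check f$, both $W$ and $\check W$ are polynomials of degree less than $H$. So $\|\check x-x\|_\infty\le2\|\check W-W\|_1=o(1)$. As $\sum_j\alpha_j=1$, we obtain
\begin{equation}\label{e:step1}
\E\Delta^2\le\E\Big\|\Pi_-\Big(\frac wf\sum_j\alpha_j(x)D_j\Big)\Big\|_2^2+o(K/N).
\end{equation}

\emph{Step 2: removing $D_j^+$.} Let $F$ be the Fej\'er mean of $1/f$ of degree $\lfloor R/2\rfloor$. By equicontinuity, $\|F-1/f\|_\infty=o(1)$. The polynomial $wF\alpha_j(x)$ has degree at most $R$. So $\Pi_-(wF\alpha_j(x)D_j^+)$ is unchanged if $D_j^+$ is replaced by $\sum_{0\le k\le R}(\hat r_k-r_k)e^{ik\lambda}$. By Lemma \ref{l:var}(a), its expected squared norm is $O(R/N)=o(K/N)$. Now \eqref{e:four}, \eqref{e:step1} and convexity give
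\begin{equation}\label{e:step2}
\E\Delta^2\le\sum_j\int\frac W{f^2}\,\alpha_j(x)\Big(\E|D_j^--\E D_j^-|^2+|\E D_j^-|^2\Big)+o(K/N).
\end{equation}

\emph{Step 3: variance.} The following lemma is proved in Section \ref{s:tech}.

\begin{lem}\label{l:sharp}
Uniformly in $\lambda$ and $f\in\F$, $\ \E|D_j^-(\lambda)-\E D_j^-(\lambda)|^2=\big(2sa_sf(\lambda)^2+o(1)\big)T_j/N$.
\end{lem}

Since $1/2s<1$, concavity gives $\sum_j\alpha_j(x)y_j^{1/2s}\le\big(\frac{Jx+1}{J+1}\big)^{1/2s}\le x^{1/2s}+J^{-1/2s}$. By \eqref{e:x}, the variance part of \eqref{e:step2} is at most $2sa_s\big(\bar\kappa+J^{-1/2s}+o(1)\big)K/N$.

\emph{Step 4: bias.} Let $h:=\sum_{k>R}k^sr_ke^{-ik\lambda}$, so that $\|h\|_2\le L$. Then $\E D_j^-=-T_j^{-s}M_jh$, where $M_j$ multiplies the $k$-th Fourier coefficient by $\mu(k/T_j)$, with $\mu(y):=1\wedge|y|^{-s}$. The bias part of \eqref{e:step2} is therefore at most
$$\frac{HK^{-2s}}{m^2}\sum_j\|\chi_jM_jh\|_2^2,\qquad\chi_j:=\Big(\frac{x\,\alpha_j(x)}{y_j}\Big)^{1/2}.$$
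Here $\chi_j^2=\binom{J+1}{j+1}x^{j+1}(1-x)^{J-j}$, so $\sum_j\chi_j^2\le1$. Bernstein's inequality gives $\|x'\|_\infty\le H$, whence $|\chi_j(\lambda)-\chi_j(\lambda')|\le1\wedge C\sqrt{H|\lambda-\lambda'|}$.

Both $\mu$ and $\mu'$ are square integrable on $\mathbb R$, so $\mu$ is the Fourier transform of an integrable function $\nu$. Thus $M_jh(\lambda)=\int_{\mathbb R}h(\lambda-t/T_j)\nu(t)\,\dd t$, and by dominated convergence
$$\|\chi_jM_j-M_j\chi_j\|_{op}\le\int_{\mathbb R}\Big(1\wedge C\sqrt{H|t|/T_j}\Big)|\nu(t)|\,\dd t=o(1).$$
As $\|M_j\|_{op}\le1$, we get $\sum_j\|\chi_jM_jh\|_2^2\le\sum_j\|\chi_jh\|_2^2+o(1)\le L^2+o(1)$. By \eqref{e:K}, the bias part is at most $(a_s\bar\kappa+o(1))K/N$.

Adding the two parts, $\E\Delta^2\le\rho(Q)\big(1+J^{-1/2s}/\bar\kappa+o(1)\big)$. By Proposition \ref{p:blind} and \eqref{e:four}, the same bound holds for $\Rk^*_{N,H}$. Let $N\to\infty$, and then $J\to\infty$.

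\subsubsection*{Part (ii): lower bound}

Fix $Q<L^2/m^2$. After rescaling the process so that $m$ is slightly less than $1$, we may assume that $m<1<m'$ and $Q<L^2$. Let $w$ attain $\kappa_H$. The next lemma, proved in Section \ref{s:tech}, gives a regularized local version of Pinsker's prior.

\begin{lem}\label{l:symb}
For $0<\eps<1$ there are real functions $\sigma(x,y)$ and $\beta(x,y)$ with the following properties. They are algebraic polynomials in $x$, whose coefficients are continuous functions of $y\in\mathbb R$ supported in $[\eps/4,1]$. Moreover $\sigma(0,\cdot)=0$ and, for $0\le x\le1$,
$$\int_0^1y^{2s}\sigma^2\,\dd y\le x\,(a_sx^{1/2s}+\eps),\qquad
\int_0^1\big(2\beta\sigma-\beta^2(1+\sigma^2)\big)\dd y\ge(2s+1)a_sx^{1/2s}-\eps .$$
\end{lem}

Constants may now depend on $\eps$. Put $\sigma_k(\lambda):=\sigma(x(\lambda),k/K)$ and $\beta_k(\lambda):=\beta(x(\lambda),k/K)$. These are uniformly bounded real even polynomials of degree $O(H)$. They vanish unless $\eps K/4\le k\le K$, and the indices $k,l$ below run over this range.

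\emph{Step 1: the prior.} Let $\theta=(\theta_k)$ have the standard Gaussian density $\pi$, and set
$$f_\theta:=1+\sum_k\theta_k\varphi_k,\qquad\varphi_k:=2N^{-1/2}\sigma_k\cos k\lambda .$$
The part of $\varphi_k$ with positive frequencies is $N^{-1/2}\sigma_ke^{ik\lambda}$, and its frequencies are $k+O(H)$. The function $\sigma^2/x$ is uniformly continuous, so its Riemann sums in $y$ converge uniformly in $x$. Hence
$$\E|f_\theta|_s^2=\frac{1+o(1)}N\sum_kk^{2s}\int\sigma_k^2\le\frac{K^{2s+1}}{NH}\big(a_s\bar\kappa+\eps+o(1)\big)=Q\Big(1+\frac\eps{a_s\bar\kappa}\Big)+o(1).$$
We take $\eps$ so small that this is eventually below some $L_0^2<L^2$.

Expanding $\sigma$ in powers of $x$ and using Parseval's identity gives $\|\sum_k\theta_k\sigma_ke^{ik\lambda}\|_2\le C|\theta|$. So the seminorm $\theta\mapsto|f_\theta|_s$ has Lipschitz constant $O(K^sN^{-1/2})=O(\sqrt{H/K})=o(1)$. By the Gaussian Poincar\'e inequality, its variance is $o(1)$. Let $\zeta(\theta):=z(|f_\theta|_s)$, where $z$ is a fixed smooth function with values in $[0,1]$, equal to $1$ on $[0,(L_0+L)/2]$ and to $0$ on $[L,\infty)$. Then
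\begin{equation}\label{e:zeta}
\E\zeta\to1,\qquad\sup|\nabla\zeta|\to0 .
\end{equation}
On $\Theta:=\{|f_\theta|_s\le L\}$ we have $\|f_\theta-1\|_\infty\le CK^{1/2-s}=o(1)$, as in \eqref{e:tail}. In particular $f_\theta\in\F$. The estimates below are uniform in $\theta\in\Theta$.

\emph{Step 2: integration by parts.} Let $\Gamma_\theta$ and $\mathsf p_\theta$ be the covariance matrix and the density of the sample, and $\E_\theta$ the corresponding expectation. We write $\E$ for the joint law of $\theta$ and the sample; all integrands vanish outside $\Theta$. Put $d_\theta:=p^{f_\theta}_{A_N}w$ and $Y_\theta:=X(d_\theta)$. There is a deterministic $c_N\to1$ with $\|c_Nw\|_{f_\theta}\le1$ on $\Theta$. Given a rule of finite maximal risk, let $\hat Y:=\hat P(c_Nw)/c_N$. The maximal risk is at least $c_N^2\,\E[\mathbf 1_\Theta(\hat Y-Y_\theta)^2]$.

The target $Y_\theta$ depends on the data, so we run the van Trees argument in a direction that also depends on the data. Let $b_k:=\beta_kwe^{-ik\lambda}$, which has real coefficients and frequencies in $A_N$. With $\partial_k=\partial/\partial\theta_k$, set
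$$v_k:=N^{-1/2}X(b_k),\qquad\Lambda_k:=\partial_k\log\mathsf p_\theta,\qquad
U:=\zeta\sum_kv_k(\Lambda_k-\theta_k)+\sum_kv_k\partial_k\zeta .$$
Then $U\mathsf p_\theta\pi=\sum_kv_k\partial_k(\zeta\mathsf p_\theta\pi)$, and neither $v_k$ nor $\hat Y$ depends on $\theta$. We integrate by parts in $\theta$ for a fixed sample; the Gaussian factor removes the boundary terms. This gives
\begin{equation}\label{e:vt}
\E[\mathbf 1_\Theta(\hat Y-Y_\theta)^2]\ge2\E[(\hat Y-Y_\theta)U]-\E U^2=2\E\Big[\zeta\sum_kv_k\partial_kY_\theta\Big]-\E U^2 .
\end{equation}
By \eqref{e:normal}, $\Gamma_\theta d_\theta=\Pi_{A_N}((f_\theta-1)w)$. Hence $\|d_\theta\|_2=o(1)$ and $\Gamma_\theta\partial_kd_\theta=\Pi_{A_N}(\varphi_k(w-d_\theta))$. It follows that
\begin{equation}\label{e:lin}
\E_\theta[v_k\partial_kY_\theta]=N^{-1/2}\langle b_k,\varphi_k(w-d_\theta)\rangle=\frac1N\Big(\int\beta_k\sigma_kW+o(1)\Big).
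\end{equation}

\emph{Step 3: the second moment of $U$.} Write the sample as $\Gamma_\theta^{1/2}Z$ with $Z$ standard Gaussian. Then $v_k=\langle V_k,Z\rangle$ and $\Lambda_k=\frac12(Z^TG_kZ-\tr G_k)$, where
$$V_k:=N^{-1/2}\Gamma_\theta^{1/2}b_k,\qquad G_k:=\Gamma_\theta^{-1/2}(\partial_k\Gamma_\theta)\Gamma_\theta^{-1/2}.$$
Both $\sum_k|V_k|^2$ and $\sum_k\|G_k\|_{op}^2$ are $O(K/N)$. By \eqref{e:zeta}, the term $\sum_kv_k\partial_k\zeta$ has second moment $o(K/N)$. Isserlis' formula gives
\begin{align}\label{e:iss}
\E_\theta\Big(\sum_kv_k(\Lambda_k-\theta_k)\Big)^2={}&\frac12\sum_{k,l}\langle V_k,V_l\rangle\tr(G_kG_l)+\sum_{k,l}\langle G_lV_k,G_kV_l\rangle\\
&+\Big|\sum_kG_kV_k-\sum_k\theta_kV_k\Big|^2 .\notag
\end{align}
By the Cauchy--Schwarz inequality, the second sum and $|\sum_kG_kV_k|^2$ are $O(K^2/N^2)$. Also $|\sum_k\theta_kV_k|^2\le(1+o(1))N^{-1}\|\sum_k\theta_kb_k\|_2^2$, and the prior mean of $\|\sum_k\theta_kb_k\|_2^2$ is $\sum_k\int\beta_k^2W$.

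There remains the first sum. In the order of symmetric matrices,
$$(\langle V_k,V_l\rangle)\le\frac{1+o(1)}N(\langle b_k,b_l\rangle),\qquad(\tr(G_kG_l))\le(1+o(1))N(\langle\varphi_k,\varphi_l\rangle).$$
The second inequality holds because an $N\times N$ Toeplitz matrix with symbol $\varphi$ has squared Hilbert--Schmidt norm at most $N\|\varphi\|_2^2$. The trace of a product of two nonnegative matrices is monotone in each of them. So the first term of \eqref{e:iss} is at most $1+o(1)$ times
$$\frac12\sum_{k,l}\langle b_k,b_l\rangle\langle\varphi_k,\varphi_l\rangle=\frac12\sum_t\Big\|\sum_kc_{-t}(b_k)\varphi_k\Big\|_2^2=\frac1N\sum_t\Big\|\sum_kc_{k-t}(\beta_kw)\,\sigma_ke^{ik\lambda}\Big\|_2^2 .$$
Only $O(K)$ values of $t$ contribute. Write $\sigma=\sum_ax^a\sigma^{(a)}(y)$ and $\beta=\sum_jx^j\beta^{(j)}(y)$. The inner sum is
$$\sum_{a,j}x^a\sum_{k\in\Z}c_{k-t}(x^jw)\,(\sigma^{(a)}\beta^{(j)})(k/K)\,e^{ik\lambda},$$
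where only $|k-t|=O(H)=o(K)$ occurs. By Parseval's identity and uniform continuity, replacing $k/K$ by $t/K$ changes it by $o(1)$ in $\|\cdot\|_2$, uniformly in $t$. After this replacement it equals $\sigma_t\beta_twe^{it\lambda}$. Altogether,
\begin{equation}\label{e:U}
\E U^2\le\frac1N\sum_k\int\beta_k^2(1+\sigma_k^2)W+o(K/N).
\end{equation}

\emph{Step 4: conclusion.} By \eqref{e:zeta}, \eqref{e:lin} and \eqref{e:U}, the right side of \eqref{e:vt} is at least
$$\frac1N\sum_k\int\big(2\beta_k\sigma_k-\beta_k^2(1+\sigma_k^2)\big)W-o(K/N)\ge\frac KN\big((2s+1)a_s\bar\kappa-\eps-o(1)\big).$$
Here we used Lemma \ref{l:symb} and equality in \eqref{e:x}. As $\eps$ is arbitrarily small, $\liminf\Rk^*_{N,H}/\rho(Q)\ge1$. Since $\rho(Q)$ is proportional to $Q^{1/(2s+1)}$, letting $Q\uparrow L^2/m^2$ completes the proof. \qed

\subsection{Proof of Theorem \ref{t:adapt}}

(i) Let $T^*:=\big\lceil C_1\big((NH)^{1/(2s+1)}\wedge(N/\log N)^{1/2s}\big)\big\rceil$. If $C_1$ is large enough, Lemma \ref{l:bias} gives $\|f-S_Tf\|_{(H)}\le\tau(T)$ for all $T\ge T^*$. For $N$ large, $T^*\le q$. On the event of Lemma \ref{l:var}(b), $\|\hat f_T-f\|_{(H)}\le2\tau(T)$ for $T^*\le T\le q$. As $\tau$ is increasing, $\hat T\le T^*$, and therefore
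$$\|\hat f_{\hat T}-f\|_{(H)}\le6\tau(T^*)\le C\tilde\psi_{N,H}^{1/2}.$$
Outside this event $\Delta\le C$. Hence $\E\Delta^4\le C(\tilde\psi_{N,H}^2+N^{-2})\le C\tilde\psi_{N,H}^2$, and Proposition \ref{p:blind} applies.

(ii) Rescale so that $(m+m')/2=1$, and let $h:=H\wedge\lfloor(N/\log N)^{1/2s}\rfloor$. If $h\log N/N\le\psi_{N,H}$, the claim follows from Theorem \ref{t:main}. Otherwise $\tilde\psi_{N,H}\le3h\log N/N$. For a small fixed $\eta\in(0,\gamma/20]$, set
$$\eps^2:=\frac{\eta\log N}{Nh},\qquad f:=1+2\eps\sum_{k=1}^{2h}\cos k\lambda,\qquad u:=(m'h)^{-1/2}\sum_{t=0}^{h-1}e^{it\lambda}.$$
Then $|f|_s^2\le2^{2s+1}\eta$ and $\|f-1\|_\infty=4h\eps=o(1)$. So $f\in\F$ if $\eta$ is small. Let $\PP_0$ and $\PP_1$ be the laws of the sample for the densities $1$ and $f$. For both densities $X(u)$ has variance at most one. If $\Gamma$ is the covariance matrix under $\PP_1$, the Kullback--Leibler divergence satisfies
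$$\mathrm{KL}(\PP_1,\PP_0)\le\|\Gamma-\operatorname{Id}\|_{HS}^2\le4Nh\eps^2=4\eta\log N .$$

Under $\PP_0$ the best forecast of $X(u)$ is $0$. Under $\PP_1$, the best forecast from the sample is $Y:=X(p^f_{A_N}u)$, a centred Gaussian variable with variance $\delta^2$, say. Since $c_{-j}(fu)=\eps\sqrt{h/m'}$ for $1\le j\le h$, \eqref{e:normal} gives
$$\delta^2\ge\|\Pi_{A_N}(fu)\|_2^2/m'\ge(\eps h/m')^2\ge c\,\eta\,\tilde\psi_{N,H}.$$
Let $\Omega:=\{|\hat P(u)|>\delta/4\}$. By hypothesis and Markov's inequality, $\PP_0(\Omega)\le C\eta^{-1}N^{-\gamma}$. The data processing inequality gives
$$\PP_1(\Omega)\log\frac1{\PP_0(\Omega)}\le\mathrm{KL}(\PP_1,\PP_0)+\log2,$$
so $\PP_1(\Omega)\le1/4$ for $N$ large. But $\PP_1(|Y|\ge\delta/2)\ge1/2$. Hence $|\hat P(u)-Y|\ge\delta/4$ with $\PP_1$-probability at least $1/4$, and $\Rk_H(\hat P,f)\ge\delta^2/64$. \qed

\subsection{Proofs of the bias and concentration lemmas}

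\begin{proof}[Proof of Lemma \ref{l:bias}]
We have $\|g\|_{(H)}^2\le H\|g\|_2^2\wedge\|g\|_\infty^2$. For $g=f-S_Tf$, $\|g\|_2^2\le2L^2T^{-2s}$, and $\|g\|_\infty^2\le CT^{1-2s}$ by \eqref{e:tail}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{l:var}]
We use two standard consequences of Gaussian concentration (see \cite{BLM}). For a standard Gaussian vector $Z$, a symmetric matrix $M$ and $p\ge2$, with an absolute constant $C$,
$$\|Z^TMZ-\tr M\|_{\LL^p}\le C\big(\sqrt p\,\|M\|_{HS}+p\|M\|_{op}\big),\qquad
\big\||MZ|\big\|_{\LL^p}\le\|M\|_{HS}+C\sqrt p\,\|M\|_{op}.$$

(a) We may assume that $\phi$ is real and even. The sum is then a centred quadratic form in $(X_t)_{t\in\mathcal E}$, with matrix $B=\big(\phi_{t-t'}/(n-|t-t'|)\big)$. We have $\|B\|_{HS}\le C|\phi|/\sqrt N$ and $\|B\|_{op}\le C\sum_k|\phi_k|/N\le C\sqrt q\,|\phi|/N$. Whitening multiplies these norms by at most $m'$. Since $pq\le N$, the first inequality gives (a).

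(b) Let $\xi:=\hat f_T-S_Tf$ and $h:=H\wedge T$. Cut the circle into $h$ equal arcs $I$, and write $\int_I\xi^2=\int\mathbf 1_I\xi^2$. We claim that
\begin{equation}\label{e:arcs}
\|\xi\|_{(H)}^2\le C\max_I\,h\int_I\xi^2 .
\end{equation}
If $h=H$, this holds because $W=|w|^2$, for $w\in\mathcal W_H$, satisfies
$$\sum_I\max_IW\le H\int W+2\pi\int|W'|\le(1+4\pi)H .$$
If $h=T$, Bernstein's inequality shows that $|\xi|\ge\|\xi\|_\infty/2$ on an interval of length $1/T$. This interval meets at most two arcs, and \eqref{e:arcs} follows.

On the Euclidean space of real-valued polynomials of degree at most $T$, write $h\int_I\xi^2=\|M\xi\|_2^2$ with $M$ symmetric. Then $\|M\|_{HS}^2=2T+1$ and $\|M\|_{op}^2\le h$. Let $Z$ be a standard Gaussian vector of this space, independent of the sample. We condition first on the sample, and then on $Z$ in order to use (a):
$$c\sqrt p\,\big\|\|M\xi\|_2\big\|_{\LL^p}\le\|\langle\xi,MZ\rangle\|_{\LL^p}\le C\sqrt{p/N}\,\big\|\|MZ\|_2\big\|_{\LL^p}\le C\sqrt{p/N}\,\sqrt{T+ph}.$$
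Take $p=\log N$. By Markov's inequality, $\|M\xi\|_2$ exceeds $e^4$ times its $\LL^p$ norm with probability at most $N^{-4}$. There are at most $N^2$ pairs $(T,I)$, which proves (b).
\end{proof}

\subsection{Technical lemmas}\label{s:tech}

\begin{proof}[Proof of Lemma \ref{l:sharp}]
Write $T=T_j$, $\ell_k=\ell_{jk}$ for $k\ge1$, and $\ell_k=0$ for $k\le0$. The quantity to estimate is $\sum_{k,l}\ell_k\ell_le^{-i(k-l)\lambda}\operatorname{Cov}(\hat r_k,\hat r_l)$. For $1\le k,l\le T$, Isserlis' formula gives
$$N\operatorname{Cov}(\hat r_k,\hat r_l)=\sum_{d\in\Z}\omega_{kld}\,(r_dr_{d+k-l}+r_{d-l}r_{d+k}).$$
Here $\omega_{kld}$ is $N/((n-k)(n-l))$ times the number of pairs $(t,t')$ with $t-t'=d$ and $t,t+k,t',t'+l\in\mathcal E$. So $0\le\omega_{kld}\le2$, and $\omega_{kld}\to1$ for fixed $d$, uniformly in $k,l$.

Let $\varrho:=|r|*|r|$. By \eqref{e:tail}, the tails of $\varrho$ tend to zero uniformly over $\F$. The products $r_{d-l}r_{d+k}$ thus contribute at most $2N^{-1}\sum_{1\le k\le T}\sum_{a>k}\varrho_a=o(T/N)$. With $d'=d+k-l$, the other products contribute
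$$\frac TN\sum_{d,d'}r_dr_{d'}e^{i(d-d')\lambda}\cdot\frac1T\sum_k\ell_k\,\ell_{k+d-d'}\,\omega_{k,k+d-d',d}.$$
The last average is at most $2$. For fixed $d,d'$ it tends to $\int_0^1(1-y^s)^2\dd y=2sa_s$, because $R=o(T)$. By \eqref{e:tail}, the double sum is $2sa_sf(\lambda)^2+o(1)$, uniformly in $f$ and $\lambda$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{l:symb}]
For $0\le x\le1$ and $y>0$, let $\sigma_*(x,y):=(\sqrt x\,y^{-s}-1)_+^{1/2}$. It vanishes for $y\ge x^{1/2s}$, and
$$\int_0^1y^{2s}\sigma_*^2\,\dd y=a_sx^{1+1/2s},\qquad\int_0^1\frac{\sigma_*^2}{1+\sigma_*^2}\,\dd y=(2s+1)a_sx^{1/2s}.$$
Let $\sigma_0$ be the product of $\sigma_*$ and a continuous function of $y$ with values in $[0,1]$, equal to $0$ for $y\le\eps/4$ and to $1$ for $y\ge\eps/2$. Replacing $\sigma_*$ by $\sigma_0$ does not increase the first integral, and decreases the second by at most $\eps/2$. With $\beta_0:=\sigma_0/(1+\sigma_0^2)$ we have $2\beta_0\sigma_0-\beta_0^2(1+\sigma_0^2)=\sigma_0^2/(1+\sigma_0^2)$.

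The function $\sigma_0$ vanishes for $x\le(\eps/4)^{2s}$. So $\sigma_0/x$ and $\beta_0$ are continuous on $[0,1]\times\mathbb R$ and supported in $\eps/4\le y\le1$. Let $\sigma/x$ and $\beta$ be their Bernstein polynomials in $x$. These converge uniformly as the degree grows, so both inequalities hold for a large enough degree.
\end{proof}

\end{document}
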